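\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\textbf{The extrapolation horizon for maxima of dynamic normal copulas}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~We observe $n$ independent $d$-dimensional vectors with common continuous margins, whose copulas are normal with arbitrary unknown correlation matrices. We ask for which $N$ one can estimate the distribution of the normalized maxima of $N$ observations with the same mix of correlations. For every fixed $d\ge3$, uniformly consistent estimation in Kolmogorov distance is possible if and only if $\log N=o((\log n)^4)$, whether or not the margins are known. For $d=3$ and $\log N$ at least a large constant times $(\log n)^2$, the minimax risk has exact order $\min\{1,\log N/(\log n)^4\}$. For $d=2$, in contrast, estimation remains possible whenever $\log N\le n^{1/3}$.
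\end{quote}

\section{Introduction}\label{sec1}

Let $\mathbf X_i=(X_{i1},\dots,X_{id})$, $1\le i\le n$, be independent random vectors with continuous margins $F_1,\dots,F_d$ that do not depend on $i$. They follow a dynamic normal copula if the copula of $\mathbf X_i$ is
\[
C(u;R_i)=\Phi_{R_i}\big(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_d)\big),
\]
where $R_i$ is a correlation matrix, $\Phi_R$ is the distribution function of $N(0,R)$, and $\Phi$ is the standard normal distribution function, with density $\phi$.

A fixed correlation below one gives asymptotically independent maxima (Sibuya, 1960). H\"usler and Reiss (1989) found that dependence survives when $1-\rho$ is of order $1/\log n$. Liao et al.\ (2016) studied the bivariate model
\begin{equation}\label{eq1.1}
\rho_{ni}=1-\frac{m(i/n)}{\log n}
\end{equation}
and obtained the limit of
\begin{equation}\label{eq1.2}
G_n(x)=\P\Big(n\big(\max_{1\le i\le n}F_j(X_{ij})-1\big)\le x_j,\ 1\le j\le d\Big).
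\end{equation}
Multivariate limits for non-identically distributed Gaussian vectors are in Engelke et al.\ (2015). Wang, Liao and Peng (2017), whose work is our starting point, derived second-order expansions of \eqref{eq1.2} for $d=2$. For monotone, continuous and positive $m$, the distance to the limit is of order $\log\log n/\log n$.

The purpose of the model is to evaluate the risk of joint extremes. In practice the correlations are unknown, and the period of interest is longer than the record. For example, Manner and Segers (2011) use fitted correlation dynamics to compute tail dependence at levels reached once a century, and they show that correlation mixtures of normal copulas can have substantial tail dependence at very remote levels. So it is natural to ask how far beyond the record the data determine the law of the maxima. Liao et al.\ (2016) estimate $m$ under parametric or smoothness assumptions. General extreme value methods, such as that of Drees and de Haan (2015), extrapolate by assuming that the tail is already close to a limiting form. We assume neither, and ask what the normal copula structure gives by itself.

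For a probability measure $\pi$ on $d\times d$ correlation matrices and an integer $N\ge2$, put
\begin{equation}\label{eq1.3}
C_\pi(u)=\int C(u;R)\,\pi(dR),\qquad G_N^\pi(x)=C_\pi(\1+x/N)^N,\quad x\in[-N,0]^d .
\end{equation}
Thus $G_N^\pi$ is the distribution function of the normalized maxima of $N$ observations whose correlation matrices are drawn independently from $\pi$. Our target is $G_N^{\pi_n}$, where $\pi_n=n^{-1}\sum_i\delta_{R_i}$. If $n$ divides $N$ and each $R_i$ is instead used exactly $N/n$ times, the distribution function changes by $O(1/N)$. Indeed, $p_i=1-C(\1+x/N;R_i)$ lies between $|x|_\infty/N$ and $d|x|_\infty/N$, so both functions are uniformly within $O(1/N)$ of $\exp(-(N/n)\sum_ip_i)$. In particular, the case $N=n$ is \eqref{eq1.2} up to $O(1/n)$.

We prove that for $d\ge3$ the target can be estimated, uniformly over $R_1,\dots,R_n$, exactly when
\[
\log N=o\big((\log n)^4\big).
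\]
For $d=3$ we also find the exact order of the risk as this horizon is approached. The upper bound rests on the fact that, at frequencies with exactly one negative coordinate, the characteristic function of a correlation mixture is a Laplace transform in two positive variables. It can be continued analytically along a curve that leads from the observed range to the tail. For the lower bound we represent two Gaussian increments as projections of two planar points on one random direction. We perturb the law of the first point so that half of the directions cannot see the change, and the law of the second so that the other half cannot.

The reduction of a minimax problem to a modulus of continuity follows Donoho and Liu (1991) and Polyanskiy and Wu (2019); the latter also evaluate such moduli by complex analysis. Minimum distance estimation is due to Wolfowitz (1957). Functions whose projections vanish in prescribed directions are classical in tomography, see Smith et al.\ (1977). The closest analogue of our result that we know is the horizon $n\log n$ for predicting unseen species (Orlitsky et al., 2016). We know of no earlier determination of the horizon for normal copulas.

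Section \ref{sec2} states the results, with examples. Section \ref{sec3} contains the proofs.

\section{Main Results}\label{sec2}

The dimension $d$ is fixed. Constants in $\lesssim$, $\gtrsim$, $\asymp$, and the positive constant $c$, depend on $d$ only. Define the minimax risk
\[
r_d(n,N)=\inf_{\widehat G}\ \sup\ \E\big\|\widehat G-G_N^{\pi_n}\big\|_\infty .
\]
The infimum is over all estimators based on $\mathbf X_1,\dots,\mathbf X_n$. The supremum is over all correlation matrices $R_1,\dots,R_n$ and all continuous margins.

One estimator gives all our upper bounds. Let $\widehat C$ be the empirical copula, that is, the empirical distribution function of the rank vectors divided by $n$. Fix a sequence of mixing measures whose copulas are dense in $\{C_\pi\}$ for the uniform norm. Let $\widehat\pi$ be its first member with
\begin{equation}\label{eq2.1}
\|C_{\widehat\pi}-\widehat C\|_\infty\le\inf_\pi\|C_\pi-\widehat C\|_\infty+1/n,
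\end{equation}
and set $\widehat G=G_N^{\widehat\pi}$. The measure $\widehat\pi$ uses only the ranks and does not depend on $N$.

\begin{theorem}\label{the2.1}
Let $N=N_n\ge2$ be any sequence of integers.
\begin{itemize}
\item[(i)] If $d\ge3$, then
\[
\lim_{n\to\infty}r_d(n,N)=0\quad\Longleftrightarrow\quad\lim_{n\to\infty}\frac{\log N}{(\log n)^4}=0 .
\]
The same equivalence holds when the margins are known.
\item[(ii)] If $d=2$ and $\log N\le n^{1/3}$, then $r_2(n,N)\to0$.
\end{itemize}
\end{theorem}

\noindent{\bf Example 2.1.}~Let $d=3$ and $\log N\sim(\log n)^4$. Each of the three bivariate margins of $G_N^{\pi_n}$ has a uniformly consistent estimator, but $G_N^{\pi_n}$ has none.

\medskip
The next theorem gives rates.

\begin{theorem}\label{the2.2}
Let $d\ge3$. There is a constant $K$ such that for $n\ge K$ and $\log N\ge K(\log n)^2$, with $\gamma=\min\{1,\log N/(\log n)^4\}$,
\[
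r_3(n,N)\asymp\gamma,\qquad\text{and}\qquad\gamma\lesssim r_d(n,N)\lesssim\gamma^{1/5}\quad\text{for }d\ge4 .
\]
The same bounds hold when the margins are known.
\end{theorem}

\noindent{\bf Example 2.2.}~Let $d=3$ and $\log N\sim(\log n)^a$ with $2<a\le4$. The minimax risk has exact order $(\log n)^{a-4}$.

\medskip
Both theorems follow from a deterministic result on correlation mixtures. It says how much closeness of two copulas implies about their maxima.

\begin{theorem}\label{the2.3}
Let $0<\varepsilon\le e^{-1}$, $L=\log(1/\varepsilon)$, $N\ge2$ and
\[
\delta=\min\Big\{1,\ \frac{\log N}{L^4}+\frac1{\log N}\Big\}.
\]
\begin{itemize}
\item[(i)] If $\|C_\pi-C_{\pi'}\|_\infty\le\varepsilon$, then
\[
\|G_N^\pi-G_N^{\pi'}\|_\infty\lesssim
\begin{cases}
1/\log N+(\varepsilon L\log N)^{1/2},& d=2,\\
\delta,& d=3,\\
\delta^{1/5},& d\ge4 .
\end{cases}
\]
\item[(ii)] There is an absolute constant $K$ such that, if $d\ge3$, $L\ge K$ and $\log N\ge KL^2$, then some mixtures $C_\pi$ and $C_{\pi'}$ are within $\varepsilon$ in total variation and satisfy $\|G_N^\pi-G_N^{\pi'}\|_\infty\gtrsim\delta$.
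\end{itemize}
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] Theorems \ref{the2.1} and \ref{the2.2} also hold, with the same proofs, for estimating $G_N^\pi$ from an i.i.d.\ sample with copula $C_\pi$, uniformly in $\pi$.
\item[(ii)] The lower bounds use irregular correlation paths and nearly singular matrices. They make no claim about smooth paths. For $d=3$ the matrices used satisfy $1-\rho_{jk}\lesssim(\log n)^{-2}$, which is the case $m\to0$ of \eqref{eq1.1}.
\item[(iii)] We do not determine the exact order of the risk for $d\ge4$, or the exact horizon for $d=2$.
\end{itemize}
\end{remark}

\section{Proofs}\label{sec3}

Theorem \ref{the2.3}(i) is trivial for bounded $N$. Until the end of the proof of that theorem, $N$ is therefore large. Define $b>0$ by $N\phi(b)=b$, so that $\log N\le b^2\le2\log N$. For $X\sim N(0,R)$, $R=(\rho_{jk})$, put
\[
W_j=b(X_j-X_1),\qquad A_j=b^2(1-\rho_{1j}),\qquad\Sigma=\Sigma(R)=\tfrac12\Cov(W_2,\dots,W_d).
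\]
Then $\Sigma_{jj}=A_j$. If $\xi\in\R^d$ has coordinate sum $z$ and $\xi_j=bt_j$ for $j\ge2$, then $\xi\cdot X=zX_1+\sum_{j\ge2}t_jW_j$, and
\begin{equation}\label{eq3.1}
\xi^\top R\xi=z^2-\frac{2z}{b}\sum_{j\ge2}t_j\Sigma_{jj}+2t^\top\Sigma t .
\end{equation}
This is a polynomial identity in $\xi$ and the $\rho_{jk}$. For $x\in[0,N]^d$ define
\[
S_R(x)=N\,\P\big(1-\Phi(X_j)<x_j/N,\ 1\le j\le d\big),\qquad T_R(x)=\E\min_{1\le j\le d}x_je^{W_j-A_j}.
\]
That $T_R$ approximates $S_R$ is the theorem of H\"usler and Reiss (1989); see Kabluchko (2011), and Liao and Peng (2014) for bivariate rates. We need a rate that is uniform in $R$, singular matrices included.

\begin{lemma}\label{lem3.1}
For all $R$ and $x\in[0,N]^d$, $|S_R(x)-T_R(x)|\lesssim(1+|x|_\infty)^2/b^2$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.1}.}~~Both quantities lie in $[0,\min_jx_j]$, so we may assume $b^{-2}\le x_j\le b^2$ for all $j$. Write the $j$th threshold as $b-(\log y_j)/b$. Then
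\[
x_j=\int_{-\log y_j}^\infty e^{-s-s^2/(2b^2)}ds,\qquad0\le y_j-x_j\lesssim y_j(1+\log^2y_j)/b^2 .
\]
Since $x_j$ increases with $y_j$, this gives $y_j\le2b^2$, then $y_j\le2x_j$, and then $y_j-x_j\lesssim(1+x_j)^2/b^2$. As $T_R$ is $1$-Lipschitz in each coordinate, it suffices to compare $S_R(x)$ with $T_R(y)$.

Put $V_j=W_j+A_jX_1/b-A_j+\log y_j$. The vector $V$ is independent of $X_1$, $V_1=\log y_1$, and $\Var V_j\le2A_j$. Hence $\E e^{V_j/2}\le\sqrt{y_j}\,e^{-A_j/4}$. Conditioning on $X_1=b+s/b$ gives
\begin{equation}\label{eq3.2}
S_R(x)=\int_{-\log y_1}^\infty e^{-s-s^2/(2b^2)}\,\P(V_j+\rho_{1j}s>0,\ j\ge2)\,ds .
\end{equation}
Let $a=A_l=\max_jA_j$. Suppose first that $a\ge b$. The probability in \eqref{eq3.2} is at most $e^{|s|/2}\E e^{V_l/2}$, and $T_R(y)\le\sqrt{y_1y_l}\,e^{-a/4}$. So both quantities are $\lesssim(1+|x|_\infty)^2e^{-b/4}$.

Now let $a<b$, so that $\rho_{1j}\ge1/2$. Removing the factor $e^{-s^2/(2b^2)}$ changes \eqref{eq3.2} by at most $y_1-x_1$, and leaves $\E\min_je^{V_j/\rho_{1j}}$. For real $v$ and $1/2\le\rho\le1$,
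\[
|\min(y_1,e^{v/\rho})-\min(y_1,e^v)|\lesssim(1-\rho)(1+y_1)e^{v/2}.
\]
Since $A_je^{-A_j/4}$ is bounded, $S_R(x)$ equals $\E\Psi(V)$ up to the stated error, where $\Psi(v)=\min_je^{v_j}$.

On the other hand, $T_R(y)=\E\Psi(V+h)$ with $h_j=-A_jX_1/b$. Let $J$ be the first index minimizing $V_j$. Comparing it with the minimizer of $V+h$, we get
\begin{equation}\label{eq3.3}
|\Psi(V+h)-\Psi(V)(1+h_J)|\le\Psi(V)e^{|h|_\infty}\Big(|h|_\infty^2+\sum_{j,k}|h_j-h_k|\1_{\{|V_j-V_k|\le|h_j-h_k|\}}\Big),
\end{equation}
and $\E\Psi(V)h_J=0$. Put $g=\Var(W_j-W_k)\le8a$. Then $(A_j-A_k)^2=\frac14\Cov(W_j-W_k,W_j+W_k)^2\le2ag$. Pairs with $g=0$ contribute nothing. For the others,
\[
\Var(V_j-V_k)=g-\frac{(A_j-A_k)^2}{b^2}\ge\frac g2,\qquad\frac{(A_j-A_k)^2}{\sqrt{\Var(V_j-V_k)}}\le8a^{3/2}.
\]
Use $\Psi(V)\le\sqrt{y_1}\,e^{V_l/2}$ in \eqref{eq3.3}. Tilting the law of $V$ by $e^{V_l/2}$ changes only its mean, so the usual bound on the density of $V_j-V_k$ still applies. The expectation of \eqref{eq3.3} is thus
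\[
\lesssim|y|_\infty e^{-a/4}(a^2+a^{3/2})b^{-2}\,\E X_1^2e^{|X_1|}\lesssim|x|_\infty/b^2 .
\]
This proves the lemma.\qed

\medskip
Next we express $T_R$ through exponentials in $\Sigma$. Let $w_j=1/d+it_j$ with $t_1+\dots+t_d=0$, and write $dt=dt_2\cdots dt_d$. The two largest $|w_j|$ are of the same order, so for $\tau\ge1$
\begin{equation}\label{eq3.4}
\int_{\tau\le1+|t|_\infty<2\tau}\frac{dt}{|w_1\cdots w_d|}\lesssim\frac{\log^{d-2}(2\tau)}{\tau}.
\end{equation}
From $\min(1,y_2,\dots,y_d)=\int_0^1\prod_{j\ge2}\1_{\{y_j>s\}}ds$ we see that the integral of this function against $\prod_{j\ge2}y_j^{-w_j-1}dy_j$ is $1/(w_1\cdots w_d)$. The same transform is used for options on a minimum, see Eberlein et al.\ (2010). It is integrable by \eqref{eq3.4}. Mellin inversion and Fubini's theorem give, for positive $x$,
\begin{equation}\label{eq3.5}
T_R(x)=\frac1{(2\pi)^{d-1}}\int e^{-\tr(Y(w)\Sigma)}\prod_{j=1}^d\frac{x_j^{w_j}}{w_j}\,dt,\qquad Y(w)=\diag(w')-w'w'^\top .
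\end{equation}
A prime on a vector deletes its first coordinate. By \eqref{eq3.1}, $\tr(Y(w)\Sigma)=b^2(1-w^\top Rw)/2$, so the integrand is invariant under relabelling of the coordinates.

Fix $\pi,\pi'$ as in Theorem \ref{the2.3}(i), and put $\Delta=\pi-\pi'$. For complex symmetric $Y$ define
\[
\Lambda(Y)=\int e^{-\tr(Y\Sigma(R))}\Delta(dR).
\]
This function is entire, and $|\Lambda(Y)|\le2$ if $\re Y\succeq0$. For $y\in\R$ and $t\in\R^{d-1}$ we claim that
\begin{equation}\label{eq3.6}
|\Lambda(y\diag(t)+tt^\top)|\lesssim e^{b^2y^2/2}(1+b|y|+b|t|)^dL^{d/2}\varepsilon .
\end{equation}
By \eqref{eq3.1} with $z=-by$, the left side is $e^{b^2y^2/2}$ times the absolute difference of the characteristic functions at $\xi$ of the two normal mixtures. These mixtures have standard normal margins. So inserting a smooth cutoff, equal to one on $[-\sqrt{2L},\sqrt{2L}]^d$ and supported within distance one of this cube, costs $O(\varepsilon)$. Their distribution functions differ by at most $\varepsilon$, and one integration by parts in each variable gives \eqref{eq3.6}.

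We shall use the two-constants theorem (Ransford, 1995, Section 4.3). If $H$ is analytic in a plane domain, $|H|\le B_1$ there, and $|H|\le B_2$ on a part of the boundary with harmonic measure $h$ at $\zeta$, then $|H(\zeta)|\le B_1^{1-h}B_2^h$. In Lemmas \ref{lem3.2}, \ref{lem3.4} and \ref{lem3.5} we assume that $L$ is large and $b\le L^2$, and we put
\[
M=\min\{L,L^2/b\}\ge1 .
\]
The next lemma is the source of the exponent four.

\begin{lemma}\label{lem3.2}
Let $\theta\in(0,\infty)^{d-1}$ have coordinate sum $\bar\theta$. Let $\lambda\ge-1/(2\bar\theta)$ and $\beta=\lambda+1/\bar\theta$. If $\bar\theta,\beta\le L^{10}$, then
\[
|\Lambda(\diag(\theta)+\lambda\theta\theta^\top)|\le2\exp\big(-c\min\{L,(M^2\beta)^{1/3}\}\big).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.2}.}~~Since $\diag(\theta)-\theta\theta^\top/\bar\theta\succeq0$, the function
\[
H(\zeta)=\Lambda\Big(\zeta\big(\diag(\theta)-\theta\theta^\top/\bar\theta\big)+\frac\beta\zeta\,\theta\theta^\top\Big)
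\]
is analytic and bounded by $2$ on $\re\zeta>0$. We must bound $H(1)$.

For $0<\zeta\le1/2$, the number $\kappa=\beta/\zeta-\zeta/\bar\theta$ lies in $[\beta/(2\zeta),\beta/\zeta]$, because $\beta\ge1/(2\bar\theta)$. The argument of $\Lambda$ is then $y\diag(t)+tt^\top$ with
\[
t=\sqrt\kappa\,\theta,\qquad y=\zeta/\sqrt\kappa,\qquad y^2\le2\zeta^3/\beta .
\]
Let $\zeta_0=\min\{1/2,(L\beta/(2b^2))^{1/3}\}$. On $[\zeta_0/2,\zeta_0]$ we have $b^2y^2\le L$, and $b|t|$ is at most a fixed power of $L$. So \eqref{eq3.6} gives $|H|\le2e^{-L/4}$ on this segment.

In the half-plane slit along this segment, its harmonic measure at $1$ is at least $c\zeta_0$. To see this, rescale the segment to $[1/2,1]$. The harmonic measure is bounded below on the disc $|(\zeta-1)/(\zeta+1)|\le1/2$, which contains the segment. Outside the disc it is at least $c\log|(\zeta+1)/(\zeta-1)|$ by the maximum principle, and we evaluate at $1/\zeta_0$.

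Hence $|H(1)|\le2e^{-cL\zeta_0}$. Finally, $L\zeta_0\asymp\min\{L,(L^4\beta/b^2)^{1/3}\}$.\qed

\medskip
Two consequences of the two-constants theorem will carry this bound to complex matrices.

\begin{lemma}\label{lem3.3}
\begin{itemize}
\item[(i)] Let $H$ be analytic on a ball $\|E\|<\varrho$, either of complex vectors with the maximum norm or of complex symmetric matrices with the operator norm. If $|H|\le2$, and $|H|\le2e^{-g}$ at real points for some $g\ge0$, then $|H(E)|\le2e^{-cg}$ for $\|E\|\le\varrho/4$.
\item[(ii)] Fix $c_0>0$ and let $\tau\ge1$. There is $r\in[1/2,1)$ with $1-r\asymp1/\tau$ such that, whenever $\re z\ge c_0/\tau$ and $|z|\le1/c_0$, the function
\[
m_\zeta(z)=\frac{r(z+1)+\zeta(z-1)}{r(z+1)-\zeta(z-1)},\qquad|\zeta|<1,
\]
is analytic in $\zeta$ and satisfies $\re m_\zeta(z)>0$, $m_r(z)=z$, and $|m_\zeta(z)-1|\le1/64$ for $|\zeta|\le1/200$. If $H$ is analytic and bounded by $B_1$ on $|\zeta|<1$, and bounded by $B_2$ on $|\zeta|\le1/200$, then $|H(r)|\le B_1^{1-h}B_2^h$ with $h\asymp1/\tau$. The constants here depend on $c_0$.
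\end{itemize}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.3}.}~~For (i), apply the two-constants theorem to $\zeta\mapsto H(\re E+\zeta\im E)$ on the upper half of the disc $|\zeta|<2$, at $\zeta=i$. For (ii), note that $1-|(z-1)/(z+1)|^2=4\re z/|z+1|^2\gtrsim1/\tau$. So we can choose $r=1-c/\tau\ge|(z-1)/(z+1)|$, and the properties of $m_\zeta$ follow. The last assertion is the three-circles theorem, with $h=\log(1/r)/\log200$.\qed

\begin{lemma}\label{lem3.4}
For $d\ge3$, $\big|\int T_R(x)\Delta(dR)\big|\lesssim|x|_\infty M^{-1/2}\log^{d-2}(2M)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.4}.}~~For $\theta\in\mathbb C^d$ with all $\re\theta_j>0$, put
\[
H(\theta)=\Lambda\Big(\diag(\theta')-\frac{\theta'\theta'^\top}{\theta_1+\dots+\theta_d}\Big),
\]
so that $H(w)=\Lambda(Y(w))$. Write $\Sigma$ as the Gram matrix of real vectors $s_2,\dots,s_d$, and let $s_1=0$ and $s_*=\sum\theta_js_j/\sum\theta_j$. As $\sum\theta_j(s_j-s_*)=0$, the trace in the definition of $H$ equals
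\[
\sum_j\theta_j(s_j-s_*)\cdot(s_j-s_*)=\sum_j\theta_j(s_j-s_*)\cdot\overline{(s_j-s_*)} .
\]
Its real part is nonnegative, so $|H|\le2$.

Fix $w$ with $\tau=1+|t|_\infty\le\sqrt M$, and let $\theta^0=\tau(3d,1,\dots,1)$. If $\theta$ is real and $\max_j|\theta_j/\theta_j^0-1|<1/2$, then $\theta_1\ge\theta_2+\dots+\theta_d$. So Lemma \ref{lem3.2} applies to $\theta'$, with $\beta\asymp1/\tau$. By Lemma \ref{lem3.3}(i),
\[
|H(\theta)|\le2\exp\big(-c(M^2/\tau)^{1/3}\big)\qquad\text{for complex $\theta$ with }\max_j|\theta_j/\theta_j^0-1|\le1/8 .
\]
Now apply Lemma \ref{lem3.3}(ii) along the disc $\theta_j=\theta_j^0\,m_\zeta(w_j/\theta_j^0)$. This gives
\[
|\Lambda(Y(w))|\le2\exp\big(-c(M/\tau^2)^{2/3}\big).
\]
For $\tau>\sqrt M$ use the bound $2$. Insert these bounds in \eqref{eq3.5} and sum over dyadic shells with \eqref{eq3.4}.\qed

\medskip
For $d=3$ the matrices in Lemma \ref{lem3.2} fill an open set, and this allows a sharp bound.

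\begin{lemma}\label{lem3.5}
For $d=3$, $\big|\int T_R(x)\Delta(dR)\big|\lesssim|x|_\infty M^{-2}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.5}.}~~By homogeneity assume $|x|_\infty=1$. By \eqref{eq3.4}, the region $|t|_\infty>L^3$ contributes $O(L^{-2})=O(M^{-2})$ to \eqref{eq3.5}. After relabelling, it suffices to treat
\[
\Omega=\{t:\ |t_2|,|t_3|\le|t_1|\le L^3\}.
\]
On $\Omega$ we have $t_2t_3\ge0$. Put $v=(v_2,v_3)=(|w_2|,|w_3|)$ and $D=\diag(v)$. Then $v_j\ge1/3$, and $v$ is within distance one of $t'$ or of $-t'$.

\emph{Step 1: a decomposition.} Let $V=\tr(D\Sigma)$ and $\chi(u)=1-(1-e^{-u})^3$. Put $\chi_1=\chi(V)$, and $\chi_\tau=\chi(V/\tau)-\chi(2V/\tau)$ for $\tau=2,4,8,\dots$. These functions are nonnegative and sum to one. Each is a linear combination of $e^{-jV/\tau}$, $1\le j\le6$, with bounded coefficients. For $\tau\ge2$,
\begin{equation}\label{eq3.7}
\chi_\tau\lesssim\min(1,V/\tau)^3e^{-V/\tau}.
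\end{equation}

With $e=(1/3,1/3)^\top$, we have $Y(w)=P+iQ$, where
\[
P=I/3-ee^\top+t't'^\top\succeq I/9+t't'^\top,\qquad Q=\diag(t')-et'^\top-t'e^\top .
\]
Fix $\tau$ and let $Y_0=D+\tau vv^\top$. As quadratic forms,
\begin{equation}\label{eq3.8}
P\lesssim Y_0,\qquad\pm Q\lesssim Y_0,\qquad Y_0/\tau\preceq18(P+D/\tau).
\end{equation}
For a large absolute constant $B$, chosen in Step 3, set
\[
Y_*=\frac1B\Big(\frac I{36\tau}+iY_0^{-1/2}QY_0^{-1/2}\Big),\qquad Y_\zeta=P-\frac{Y_0}{36\tau}+BY_0^{1/2}m_\zeta(Y_*)Y_0^{1/2}.
\]
The matrix $Y_*$ is diagonal in a real orthonormal basis. Its eigenvalues satisfy the hypothesis of Lemma \ref{lem3.3}(ii), with $c_0$ independent of $t$ and $\tau$. Hence $Y_r=Y(w)$, and $\re Y_\zeta\succeq P/2-D/(2\tau)$ for $|\zeta|<1$. Define the analytic function
\[
H_\tau(\zeta)=\int\!\!\int_\Omega e^{-\tr(Y_\zeta\Sigma)}\chi_\tau\prod_{j=1}^3\frac{x_j^{w_j}}{w_j}\,dt\,\Delta(dR).
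\]
We must bound $\sum_\tau H_\tau(r)$, where $r=r(\tau)$.

\emph{Step 2: $|H_\tau|\lesssim\tau^{-2}$ on the unit disc.} For $\tau=1$ this follows from \eqref{eq3.4}. Let $\tau\ge2$ and $\sigma_j=\Sigma_{jj}^{1/2}$. We have
\[
\tr(P\Sigma)\ge(\sigma_2^2+\sigma_3^2)/9+(\sigma_2|t_2|-\sigma_3|t_3|)^2,\qquad V=v_2\sigma_2^2+v_3\sigma_3^2,\qquad|w_1|\ge\max(v_2,v_3).
\]
By \eqref{eq3.7} and symmetry, it suffices to bound, for $\sigma_2>0$,
\begin{equation}\label{eq3.9}
e^{-\sigma_2^2/18}\int_\R\min\Big(1,\frac{v_2\sigma_2^2}\tau\Big)^3\frac{I(t_2)}{v_2}\,dt_2,\qquad I(t_2)=\int_\R\frac{e^{-(\sigma_2|t_2|-\sigma_3|t_3|)^2/2}}{\max(v_2,v_3)\,v_3}\,dt_3 .
\end{equation}
Always $I(t_2)\lesssim1$, so the range $|t_2|\le1$ contributes $O(\sigma_2^4/\tau^2)$ to the outer integral. For $|t_2|>1$, split $I(t_2)$ according to whether $\sigma_3|t_3|\ge\sigma_2|t_2|/2$. Where this holds, $1/v_3\le2\sigma_3/(\sigma_2|t_2|)$. Therefore
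\[
I(t_2)\lesssim\frac1{\sigma_2v_2^2}+e^{-\sigma_2^2t_2^2/8}.
\]
Since $\int_0^\infty\min(1,u/u_0)^3u^{-3}du=\frac32u_0^{-2}$, the first term contributes $O(\sigma_2^3/\tau^2)$. Since $\min(1,u)^3\le u^2$, the second contributes $O(\sigma_2^2/\tau^2)$. So \eqref{eq3.9} is $O(\tau^{-2})$, uniformly in $\Sigma$.

\emph{Step 3: $H_\tau$ is small near zero when $\tau\le M$.} For $|\zeta|\le1/200$ and $1\le j\le6$, write
\[
Y_\zeta+jD/\tau=BY_0^{1/2}(I+E)Y_0^{1/2}.
\]
By \eqref{eq3.8}, $\|E\|\le1/64+O(1/B)$. Fix $B$ so that $\|E\|\le1/32$.

Consider $Y=BY_0^{1/2}(I+E)Y_0^{1/2}$ for an arbitrary real symmetric $E$ with $\|E\|<1/8$. The $(j,k)$ entry of $Y_0$ lies between $\tau v_jv_k$ and $4\tau v_jv_k$, and $E$ changes it by at most $\tau v_jv_k/2$. Hence
\[
Y_{jk}\asymp\tau v_jv_k,\qquad\det Y\asymp\det Y_0\asymp\tau v_2v_3(v_2+v_3).
\]
Direct substitution shows that $Y=\diag(\theta)+\lambda\theta\theta^\top$ with
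\[
\theta_2=\frac{\det Y}{Y_{33}+Y_{23}}\asymp v_2,\qquad\theta_3=\frac{\det Y}{Y_{22}+Y_{23}}\asymp v_3,\qquad\lambda=\frac{Y_{23}}{\theta_2\theta_3}\asymp\tau .
\]
As $\tau\le M\le L$, Lemma \ref{lem3.2} gives $|\Lambda(Y)|\le2\exp(-c(M^2\tau)^{1/3})$. Lemma \ref{lem3.3}(i) extends this to complex $E$ with $\|E\|\le1/32$. Expanding $\chi_\tau$ into exponentials and using \eqref{eq3.4}, we get
\[
|H_\tau(\zeta)|\lesssim\exp\big(-c(M^2\tau)^{1/3}\big),\qquad|\zeta|\le1/200 .
\]

\emph{Step 4: summation.} Combine Steps 2 and 3 by Lemma \ref{lem3.3}(ii). As $h\asymp1/\tau$, the factor $\tau^{2h}$ is bounded, and
\[
|H_\tau(r)|\lesssim\tau^{-2}\exp\big(-c(M/\tau)^{2/3}\big).
\]
For $\tau>M$ the same bound follows from Step 2 alone. Its sum over dyadic $\tau$ is $O(M^{-2})$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{the2.3}(i).}~~Every copula is at most $1-|x|_\infty/N$ at the point $\1-x/N$, for $x\in[0,N]^d$. So, by inclusion and exclusion,
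\begin{equation}\label{eq3.10}
|G_N^\pi(-x)-G_N^{\pi'}(-x)|\le e^{-|x|_\infty/2}\sum_{J\subset\{1,\dots,d\},\,|J|\ge2}\Big|\int S_{R_J}(x_J)\,\Delta(dR)\Big|,
\end{equation}
where $R_J$ and $x_J$ are the restrictions to $J$. The marginal copulas are again within $\varepsilon$ of each other, so the preceding bounds apply to each $J$. By Lemma \ref{lem3.1}, replacing $S$ by $T$ in \eqref{eq3.10} costs $O(1/\log N)$.

In dimension two, $Y(w)=w_1w_2=|w_2|^2$. Thus \eqref{eq3.5}, and \eqref{eq3.6} with $y=0$, give
\[
\Big|\int T_R(x)\Delta(dR)\Big|\lesssim|x|_\infty\int\min\{|w_2|^{-2},b^2L\varepsilon\}\,dt_2\lesssim|x|_\infty b\sqrt{L\varepsilon}.
\]
This proves the case $d=2$.

Let $d\ge3$. We have $\delta\ge L^{-2}$, so the claim is trivial if $L$ is bounded. It is also trivial if $b>L^2$. Otherwise $b\sqrt{L\varepsilon}\lesssim M^{-2}\lesssim\delta$. Lemma \ref{lem3.5} now gives the claim for $d=3$. Lemma \ref{lem3.4} gives it for $d\ge4$, because $M^{-1/2}\log^{d-2}(2M)\lesssim M^{-2/5}$.\qed

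\medskip
We turn to the lower bound, with $d=3$. Let $\psi$ be smooth on $\R$, positive on $(1,2)$ and zero elsewhere. Define real Schwartz functions $f,g$ on $\R^2$ by their Fourier transforms, with $\hat f(\zeta)=\int e^{-i\zeta\cdot p}f(p)\,dp$:
\[
\hat f(\zeta)=\psi(\zeta_1)\psi(\zeta_2)+\psi(-\zeta_1)\psi(-\zeta_2),\qquad\hat g(\zeta)=i\psi(\zeta_1)\psi(-\zeta_2)-i\psi(-\zeta_1)\psi(\zeta_2).
\]
Every line through the origin is at distance at least one from the support of $\hat f$ or from that of $\hat g$. Let $0<\eta\le1/200$, and let $k,\omega$ satisfy
\begin{equation}\label{eq3.11}
1\le\omega\le k\le\eta b,\qquad k^2\le\eta\,\omega b .
\end{equation}
For $p,q\in\R^2$ put $s_2=(1,0)+p/\omega$ and $s_3=(-1,0)+q/\omega$. Let $R(p,q)$ be the symmetric matrix with unit diagonal determined by
\[
2\Sigma=(s_j\cdot s_l)_{j,l=2,3}+\omega^{-2}I .
\]
Define the signed measure
\[
\mu(dp,dq)=f(p)\,g(q)\,e^{-(|p|^2+|q|^2)/k}\,\1_{\{|p|\le k,\,|q|\le k\}}\,dp\,dq .
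\]
Its total variation norm is at most $\|f\|_1\|g\|_1$. The next two lemmas show that $\mu$ is almost invisible in the data, but visible in the tail.

\begin{lemma}\label{lem3.6}
Under \eqref{eq3.11}, $R(p,q)$ is positive definite for $|p|,|q|\le k$. The signed measure $\int N(0,R(p,q))\,\mu(dp,dq)$ has total variation norm $O(e^{-k/12})$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.6}.}~~By \eqref{eq3.1}, with $t=(t_2,t_3)$,
\begin{equation}\label{eq3.12}
\xi^\top R\xi=z^2+\frac{|t|^2}{\omega^2}+|t_2s_2+t_3s_3|^2-\frac zb\sum_{j=2}^3t_j(|s_j|^2+\omega^{-2}).
\end{equation}
For $|p|,|q|\le k$ we have $|s_j|^2+\omega^{-2}\le3+2k^2/\omega^2\le5\eta b/\omega$. Hence
\begin{equation}\label{eq3.13}
\xi^\top R\xi\ge\tfrac12(z^2+|t|^2/\omega^2),
\end{equation}
which proves the first assertion.

Use the coordinates $(X_1,\omega W_2,\omega W_3)$. The characteristic function of the signed mixture at $(z,t/\omega)$ is $\int e^{-\xi^\top R\xi/2}d\mu$. We bound it for $|z|\le\sqrt k$ and $|t|\le\omega\sqrt k$. Put $\theta_j=zt_j/(2b)$, so that $|\theta_j|\le k\omega/(2b)$. By \eqref{eq3.11},
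\begin{equation}\label{eq3.14}
\theta_2(|s_2|^2+\omega^{-2})-\frac{|p|^2}k=a_0+a_1p_1-a_2|p|^2,\qquad|a_0|\le\eta k,\quad|a_1|\le\eta,\quad\frac1{2k}\le a_2\le\frac2k .
\end{equation}
The same holds for $s_3$ and $q$. It follows that extending the integral to all $(p,q)\in\R^4$ changes it by $O(e^{-k/4})$.

Let $Z$ be standard normal in $\R^2$. Writing $e^{-|t_2s_2+t_3s_3|^2/2}=\E e^{iZ\cdot(t_2s_2+t_3s_3)}$, we see from \eqref{eq3.12} that the extended integral has modulus at most $\E|I_2I_3|$. Here
\[
I_2=\int_{\R^2}f(p)\exp\big(a_0+a_1p_1-a_2|p|^2+it_2Z\cdot p/\omega\big)\,dp,
\]
and $I_3$ is the corresponding integral of $g$. Fourier inversion for $f$ and a Gaussian integral give
\[
|I_2|\lesssim k\,e^{\eta k+\eta^2k/2}\int|\hat f(\zeta)|\exp\big(-k|\zeta+t_2Z/\omega|^2/8\big)\,d\zeta,
\]
and likewise for $I_3$. The points $-t_2Z/\omega$ and $-t_3Z/\omega$ lie on one line through the origin. So one of the two integrals gains the factor $e^{-k/8}$, and
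\[
|I_2I_3|\lesssim k^2e^{3\eta k-k/8}\lesssim e^{-k/10}.
\]

For the remaining $(z,t)$ use \eqref{eq3.13}. The characteristic function therefore has $L^1$ norm $O(k^{3/2}e^{-k/10})$, and this bounds the density of the signed mixture. For $|p|,|q|\le k$, each of the three coordinates has variance at most $5k^2$. So the variation outside $[-k^2,k^2]^3$ is $O(e^{-k^2/10})$. Integrating the density bound over this cube finishes the proof.\qed

\begin{lemma}\label{lem3.7}
Let $x^*=(1,\sqrt e,\sqrt e)$. There is an absolute constant $\omega_0$ such that, under \eqref{eq3.11} with $\omega\ge\omega_0$,
\[
\Big|\int T_{R(p,q)}(x^*)\,\mu(dp,dq)\Big|\gtrsim\omega^{-2}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.7}.}~~The integral, which we call $\mathcal T$, depends only on $\omega$ and $k$. We show that $\omega^2\mathcal T$ has a nonzero limit as $\omega\to\infty$ with $k\ge\omega$.

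Let $Z_1,\dots,Z_4$ be independent standard normal variables. Then
\[
T_{R(p,q)}(x^*)=\E\int_{-\infty}^0e^s\,\1_{\{s<Z_1+a/\omega\}}\1_{\{s<-Z_1+a'/\omega\}}\,ds,
\]
where
\[
a=p_1Z_1+p_2Z_2-p_1+Z_3-\frac{|p|^2+1}{2\omega},\qquad a'=q_1Z_1+q_2Z_2+q_1+Z_4-\frac{|q|^2+1}{2\omega}.
\]
Since $\hat f$ and $\hat g$ vanish on the unit disc, each of the two factors of $\mu$ has total mass $O(e^{-k/5})$. Bounded terms that depend only on $p$, or only on $q$, thus contribute $o(\omega^{-2})$ to $\mathcal T$. So we may replace the product of indicators by
\begin{equation}\label{eq3.15}
\big(\1_{\{s<Z_1+a/\omega\}}-\1_{\{s<Z_1\}}\big)\big(\1_{\{s<-Z_1+a'/\omega\}}-\1_{\{s<-Z_1\}}\big).
\end{equation}

Fix $p,q,Z_2,Z_3,Z_4$, and let $\mathcal I$ be the integral of \eqref{eq3.15} against $e^s\phi(Z_1)\,ds\,dZ_1$ over $s<0$. Put $\Xi=(1+|p|+|q|)^2(1+|Z_2|+|Z_3|+|Z_4|)$. The expression \eqref{eq3.15} vanishes unless $|s|,|Z_1|\le(|a|+|a'|)/(2\omega)$. When $|p|+|q|\le\omega$ this forces $|s|,|Z_1|\lesssim\Xi/\omega$. When $|p|+|q|>\omega$ we use $|\mathcal I|\le1$. In both cases $\omega^2|\mathcal I|\lesssim\Xi^2$, and $\E\,\Xi^2$ is integrable against $|f(p)g(q)|$.

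Substitute $u=\omega(s-Z_1)$ and $u'=\omega(s+Z_1)$. With $\alpha=p_2Z_2-p_1+Z_3$ and $\alpha'=q_2Z_2+q_1+Z_4$, we obtain
\[
\omega^2\mathcal I\to\frac{\phi(0)}2\int_0^\alpha\!\!\int_0^{\alpha'}\1_{\{u+u'<0\}}\,du'\,du=\frac{\phi(0)}4\big((\alpha+\alpha')_-^2-\alpha_-^2-(\alpha')_-^2\big).
\]
By dominated convergence and $\int f=\int g=0$,
\begin{equation}\label{eq3.16}
\omega^2\mathcal T\to\frac{\phi(0)}4\,\E\iint\Theta\big(q_1-p_1+(p_2+q_2)Z_2\big)f(p)g(q)\,dp\,dq,
\end{equation}
where $\Theta(v)=\E(v+Z_3+Z_4)_-^2$. Note that $\Theta'''(v)=-\pi^{-1}\int e^{-\nu^2-i\nu v}d\nu$.

Given $Z_2=y$, the image of $f(p)g(q)\,dp\,dq$ under the linear form in \eqref{eq3.16} has Fourier transform
\[
\hat f(-\nu,\nu y)\,\hat g(\nu,\nu y)=i\operatorname{sign}(\nu)\,\psi(|\nu|)^2\psi(-|\nu|y)^2 .
\]
This is smooth, compactly supported and zero near the origin. So the image is the third derivative of a Schwartz function. After three integrations by parts, the double integral in \eqref{eq3.16} equals
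\[
-\frac1\pi\int_\R e^{-\nu^2}\psi(|\nu|)^2\psi(-|\nu|y)^2\,|\nu|^{-3}d\nu .
\]
This is nonpositive for all $y$ and negative for $y$ near $-1$. Hence the limit in \eqref{eq3.16} is negative.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{the2.3}(ii).}~~Appending independent coordinates reduces the claim to $d=3$. Take
\[
k=13L,\qquad\omega=\max\{\omega_0,k^2/(\eta b)\},
\]
with $\eta$ a small absolute constant. If $K$ is large in terms of $\eta$, then \eqref{eq3.11} holds, and $\omega^{-2}\asymp\min\{1,\log N/L^4\}\asymp\delta$. By Lemma \ref{lem3.1}, replacing $T$ by $S$ in Lemma \ref{lem3.7} costs $O(b^{-2})=O(\eta^2\omega^{-2})$. So for small $\eta$ the conclusion of Lemma \ref{lem3.7} holds for $S$.

Let $\mu_0=\mu/(\|f\|_1\|g\|_1)$. Complete its positive and negative parts to probability measures by adding atoms at $(p,q)=(0,0)$. Let $\pi,\pi'$ be their images under $(p,q)\mapsto R(p,q)$. The two atoms differ by $|\mu_0(\R^4)|=O(e^{-k/12})$, which is negligible compared with $k^{-2}\le\omega^{-2}$. By Lemma \ref{lem3.6}, for large $L$ the mixtures are within $\varepsilon$ in total variation. Also
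\[
\Big|\int S_R(x^*)\,(\pi-\pi')(dR)\Big|\gtrsim\delta .
\]
By inclusion and exclusion, $N|C_\pi(\1-x/N)-C_{\pi'}(\1-x/N)|\gtrsim\delta$ for some $x$ obtained from $x^*$ by setting some, possibly none, of its coordinates to zero. Both copulas are at least $1-5/N$ at this point. Hence
\begin{equation}\label{eq3.17}
|G_N^\pi(-x)-G_N^{\pi'}(-x)|\gtrsim\delta,\qquad\sum_jx_j<5 .
\end{equation}
This proves the claim. For the matrices used, $1-\rho_{jl}\lesssim(1+k^2/\omega^2)/b^2\lesssim L^{-2}$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{the2.2}.}~~The empirical distribution function of the vectors $(F_j(X_{ij}))_{j\le d}$ has mean $C_{\pi_n}$. Apply Hoeffding's inequality on the grid $\{0,1/n,\dots,1\}^d$. Since copulas are Lipschitz, with probability $1-O(1/n)$ this function is uniformly within $O(\sqrt{\log n/n})$ of $C_{\pi_n}$. On this event each rank divided by $n$ is equally close to $F_j(X_{ij})$, so $\|\widehat C-C_{\pi_n}\|_\infty\lesssim\sqrt{\log n/n}$. By \eqref{eq2.1},
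\begin{equation}\label{eq3.18}
\P\big(\|C_{\widehat\pi}-C_{\pi_n}\|_\infty>n^{-2/5}\big)\lesssim1/n .
\end{equation}
Apply Theorem \ref{the2.3}(i) with $\varepsilon=n^{-2/5}$. In the stated range, $\delta\asymp\gamma$ and $\gamma\ge(\log n)^{-2}$. The upper bounds follow.

For the lower bounds, take $\pi,\pi'$ and $x$ from \eqref{eq3.17}, with $\varepsilon=1/(2n)$. Let the margins be standard normal and known. Draw $R_1,\dots,R_n$ independently from $\pi$, or independently from $\pi'$. The two resulting laws of the sample are within $n\varepsilon=1/2$ in total variation. So for any estimator, Le Cam's two-point argument gives
\[
\E_\pi|\widehat G(-x)-G_N^\pi(-x)|+\E_{\pi'}|\widehat G(-x)-G_N^{\pi'}(-x)|\ge\tfrac12|G_N^\pi(-x)-G_N^{\pi'}(-x)|\gtrsim\gamma .
\]
The variables $N(1-C(\1-x/N;R_i))$ are independent and lie in $[0,5]$. Hence $\E_\pi|G_N^{\pi_n}(-x)-G_N^\pi(-x)|\le5/\sqrt n$, and likewise for $\pi'$. The maximal risk over $R_1,\dots,R_n$ is at least its average under either prior. It is therefore at least $c\gamma-5/\sqrt n\gtrsim\gamma$.\qed

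\medskip
\noindent{\bf Proof of Theorem \ref{the2.1}.}~~Let $d\ge3$. If $\log N/(\log n)^4$ stays above a positive constant along a subsequence, then so does the risk by Theorem \ref{the2.2}, even for known margins.

For the converse and for part (ii), use \eqref{eq3.18} and put $\varepsilon=n^{-2/5}$. When $N\le n^{1/5}$, the error of $G_N^{\widehat\pi}$ is at most $N\varepsilon\le n^{-1/5}$, with probability $1-O(1/n)$. When $N>n^{1/5}$, apply Theorem \ref{the2.3}(i). Its bound tends to zero if $d\ge3$ and $\log N=o((\log n)^4)$, and also if $d=2$ and $\log N\le n^{1/3}$.\qed

\end{document}
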